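\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\M}{\mathcal M}
\newcommand{\GS}{\Gamma_T^\Sigma}

\title{Short Regret Proofs for Bandit Learning\\ in Open Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an open multi-agent bandit, the best arm changes as agents with different rewards come and go. \citet{xu} gives two UCB methods for this problem and one main regret theorem for each. We give short proofs of both theorems, with the same algorithms, assumptions and constants. For the agent-wise method, one pigeonhole inequality sums all the confidence widths of an agent. For the kernel method, a rank-one comparison replaces the eigenvalue analysis of each batch of observations, and we prove the concentration inequality that the original argument quotes. The bounds for stable populations and for parallel exploration follow in a few lines. For Mat\'ern kernels on a manifold, a single integral replaces spectral truncation and removes a logarithmic factor.
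\end{abstract}

\section{Introduction}

Upper confidence bound (UCB) methods are a standard tool for multi-armed bandits \citep{auer}. The bandit model has since been extended to agents that share information \citep{landgren} and to players that enter and leave \citep{rosenski}. \citet{xu} allows arbitrary changes of population and gives every agent its own mean rewards. An arm is judged by its total mean reward over the agents present, so the best arm moves with the population. Theorem~1 of that paper bounds the regret of a method that estimates each agent's rewards separately. Theorem~5 does the same for a method that pools observations by kernel regression.

Both proofs bound the regret by the sum of the confidence widths of the chosen arms, and then break that sum into pieces. The first separates arriving from continuing agents, and treats the latter arm by arm as in the textbook analysis \citep{lattimore}. The second treats each batch of observations eigenvalue by eigenvalue, and quotes a self-normalized inequality in the style of \citet{abbasi} and \citet{chowdhury}. Its Mat\'ern case further splits the kernel into a low-rank part and a tail, in the manner of \citet{vakili}. We know of no other proofs of these theorems. Since all the pieces are recombined in the end, we ask:

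\begin{center}
\emph{Can the confidence widths be summed without these decompositions?}
\end{center}

\paragraph{Main Contributions.}
We keep the optimism step and replace each summation by a direct argument. For the agent-wise method, record at each pull how often the agent has pulled that arm before. No value is recorded more than $K$ times, where $K$ is the number of arms. So the $r$-th smallest positive record is at least $r/K$, and this gives the regret bound with its exact constants.

For the kernel method, a batch of observations is at least as informative as its sum. A whole round can therefore be compared with a single rank-one update, and Bernoulli's inequality gives the stated dependence on the population size. For Mat\'ern kernels, we bound the relevant determinant by its diagonal and evaluate one integral.

Theorems~\ref{thm:agent} and \ref{thm:kernel}--\ref{thm:parallel} below carry the same numbers as in \citet{xu}, and no result of that paper is used. Beyond elementary inequalities and linear algebra, we need Hoeffding's inequality for the first method and Ville's inequality for the second. The Mat\'ern case also needs the local Weyl bound, as the original proof does. Earlier ideas are credited next to the statements that use them. We do not revisit the lower bounds of \citet{xu}.

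\section{Problem Formulation}

We use the model of \citet{xu}. There are $K$ arms and $T$ rounds. The agents active in round $t$ form a finite set $\M_t$ of size $M_t\ge1$. The initial population is $\M_0$, and the arrivals are $\mathcal A_t=\M_t\setminus\M_{t-1}$. We label agents $m=1,2,\dots$ in order of appearance. An agent that leaves and returns starts afresh under a new label. The \emph{lifetime} $L_m$ is the number of rounds $t\in[T]$ with $m\in\M_t\cap\M_{t-1}$.

Each agent $m$ has a fixed reward distribution on $[0,1]$ for each arm $i$, with mean $\mu_m^i$. The population may be random and may depend on the past. It is determined, together with the actions, before the rewards of the round are drawn independently from these distributions.

\textbf{Objective.}
Let $V_t(i)=\sum_{m\in\M_t}\mu_m^i$, and let $i_t^\star$ maximize $V_t$. If agent $m$ pulls arm $a_m(t)$ in round $t$, the global dynamic regret is
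\[
R_T=\sum_{t=1}^T\frac1{M_t}\sum_{m\in\M_t}\bigl[V_t(i_t^\star)-V_t(a_m(t))\bigr].
\]
Each pull contributes at most $1$ to this sum.

\section{Methodology}

We recall the algorithms of \citet{xu} in a common form. Fix $\delta\in(0,1)$. In round $t$, a method computes estimates $\widehat V_t(i)$ and widths $W_t(i)$, and picks a \emph{leader} $h_t$ maximizing $\widehat V_t+W_t$. Except in Section~\ref{sec:parallel}, every active agent pulls $h_t$. Whenever $|\widehat V_t(i)-V_t(i)|\le W_t(i)$ for all $i$, we have the usual optimism inequality
\begin{equation}\label{eq:opt}
V_t(i_t^\star)\le \widehat V_t(h_t)+W_t(h_t)\le V_t(h_t)+2W_t(h_t).
\end{equation}

\subsection{Agent-wise Learning}

Agent $m$ starts with an entry estimate of each $\mu_m^i$, whose error is at most a known number $\bar P_m$. For $n\ge1$, put
\[
\Lambda_m(n)=\log\frac{2Km(m+1)n(n+1)}{\delta},\qquad
c_m(n)=\sqrt{\frac{\Lambda_m(n)}{2n}}.
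\]
Put also $c_m(0)=\infty$ and $\rho_m(n)=\min\{\bar P_m,c_m(n)\}$.

Let $n_{m,i}(t)$ count the pulls of arm $i$ by agent $m$ before round $t$. The agent estimates $\mu_m^i$ by its entry estimate if $\bar P_m\le c_m(n_{m,i}(t))$, and by its empirical mean otherwise. Then $\widehat V_t(i)$ is the sum of these estimates over $\M_t$, and
\[
W_t(i)=\sum_{m\in\M_t}\rho_m\bigl(n_{m,i}(t)\bigr).
\]
The original index omits the terms with $m\in\mathcal A_t$ from $W_t(i)$. These equal $\bar P_m$ for every arm, so the two rules choose the same arms.

\subsection{Manifold-based Learning}

Agent $m$ now has a known location $x_m$ on a compact manifold $\mathcal X$. Let $k$ be a positive-definite kernel on $\mathcal X$ with $k(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H$, and write $\phi_m=k(x_m,\cdot)$. The assumptions are that $\mu_m^i=\langle f_i,\phi_m\rangle$ with $\|f_i\|\le S$, and that each centered reward $\varepsilon$ satisfies $\mathbb E e^{\lambda\varepsilon}\le e^{\lambda^2R^2/2}$ for all real $\lambda$. Thus $V_t(i)=\langle f_i,\Psi_t\rangle$, where $\Psi_t=\sum_{m\in\M_t}\phi_m$.

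Suppose the pulls of arm $i$ through round $t$ have features $v_l$, rewards $y_l$ and Gram matrix $G_{i,t}$, where $1\le l\le N_i(t)$. Let $\widehat f_{i,t}$ minimize $\|\theta\|^2+\sum_l(y_l-\langle\theta,v_l\rangle)^2$ over $\theta\in\mathcal H$, and put
\[
A_{i,t}=I+\sum_l v_l\otimes v_l,\qquad
\Gamma_{i,t}=\tfrac12\log\det(I+G_{i,t})=\tfrac12\log\det A_{i,t}.
\]
Determinants of such operators are computed on any finite-dimensional subspace containing the vectors involved. The last equality is the identity $\det(I+FF^\top)=\det(I+F^\top F)$.

Let $\gamma_n$ be the supremum of $\frac12\log\det(I+G)$ over the Gram matrices of $n$ points, with repetitions allowed. Let $\bar\gamma_n\ge\gamma_n$ be a known nondecreasing sequence. Writing $\|v\|_A^2=\langle v,Av\rangle$, the method uses
\begin{gather*}
\widehat V_t(i)=\langle\widehat f_{i,t-1},\Psi_t\rangle,\qquad
W_t(i)=\beta_{i,t-1}\|\Psi_t\|_{A_{i,t-1}^{-1}},\\
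\beta_{i,t}=S+R\sqrt{2\bigl(\bar\gamma_{N_i(t)}+1+\log(K/\delta)\bigr)}.
\end{gather*}

\subsubsection{Parallel Exploration}\label{sec:parallel}

In this variant, $e_t\le M_t-1$ agents pull distinct arms other than $h_t$, and the rest pull $h_t$. \citet{xu} selects the exploring agents and their arms by a maximum-weight matching. The analysis applies to any selection made before the round's rewards are drawn.

\section{Theoretical Analyses}

Complete proofs are in Appendix~\ref{app}, in the order of the statements.

\subsection{Agent-wise Global UCB}

\begin{theorem}\label{thm:agent}
With probability at least $1-\delta$, the agent-wise method satisfies
\[
R_T\le2\sum_{t=1}^T\sum_{m\in\mathcal A_t}\bar P_m
+2\sum_{m:L_m>0}\min\Bigl\{L_m\bar P_m,\ K\bar P_m+\sqrt{2K\Lambda_m(L_m)L_m}\Bigr\}.
\]
\end{theorem}

The confidence event is the original one. From there, the original proof sums the widths for each agent--arm pair, differentiates to show that $c_m$ decreases, and recombines the arms by Cauchy--Schwarz. It also carries a separate term for arrivals throughout. Our proof replaces all of this by one sorted list per agent, in which an arrival is just a pull with count zero. Sorting widths in order to sum them is an idea we take from \citet{russo}, who use it with the eluder dimension.

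\subsubsection{A Stable Arm}

Theorem~3 of \citet{xu} is inequality~\eqref{eq:opt} applied on the same event.

\begin{corollary}\label{cor:stable}
With probability at least $1-\delta$, the following holds for the agent-wise method and all $\Delta>0$, $i^\dagger\in[K]$ and $\tau\in[T+1]$. Suppose that for $\tau\le t\le T$,
\[
V_t(i^\dagger)-\max_{i\ne i^\dagger}V_t(i)\ge M_t\Delta
\quad\text{and}\quad \max_iW_t(i)\le M_t\Delta/4.
\]
Then $h_t=i^\dagger$ in these rounds, and $R_T\le\sum_{t=1}^{\tau-1}M_t$.
\end{corollary}

\subsection{Manifold-Based Learning}

The first lemma bounds the width of a batch by the information it supplies. For $n=1$ it is the basic step of the elliptical potential lemma \citep{abbasi}. We reduce every batch to a rank-one update, which removes the operator square roots, traces and eigenvalues of the original argument.

\begin{lemma}\label{lem:batch}
Let $A\succeq I$, with $A-I$ of finite rank, and let $v_1,\dots,v_n\in\mathcal H$ have norm at most $1$. Put $s=\|\sum_lv_l\|_{A^{-1}}$ and $g=\log\det(A+\sum_lv_l\otimes v_l)-\log\det A$. Then $s\le n$ and
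\[
g\ \ge\ \log\Bigl(1+\frac{s^2}{n}\Bigr)\ \ge\ \frac{\log(1+n)}{n^2}\,s^2.
\]
\end{lemma}

The second lemma is known; see \citet{flynn} and \citet{kirschner}. We prove it so that the regret bound does not rest on a quoted concentration theorem. The proof combines their sequential mixing with the ridge regression identity of \citet{zhdanov}, and needs only a one-dimensional Gaussian integral.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, with or without parallel exploration,
\[
\|\widehat f_{i,t}-f_i\|_{A_{i,t}}^2\le S^2+2R^2\bigl(\Gamma_{i,t}+\log(K/\delta)\bigr)
\qquad(i\in[K],\ 0\le t\le T).
\]
On this event, $|\widehat V_t(i)-V_t(i)|\le W_t(i)$ for all $i\in[K]$ and $t\in[T]$.
\end{lemma}

To state the regret bound, put
\begin{gather*}
N_T=\sum_{t=1}^TM_t,\qquad H_T=\sum_{t=1}^T\frac{M_t^2}{\log(1+M_t)},\qquad \GS=\sum_{i=1}^K\Gamma_{i,T},\\
\beta_T=S+R\sqrt{2\bigl(\bar\gamma_{N_T}+1+\log(K/\delta)\bigr)}.
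\end{gather*}
By definition, $\beta_{i,t}\le\beta_T$ and $\GS\le\sum_i\bar\gamma_{N_i(T)}\le K\bar\gamma_{N_T}$.

\begin{theorem}\label{thm:kernel}
With probability at least $1-\delta$, the manifold-based method satisfies
\[
R_T\le2\beta_T\sqrt{2\GS H_T}\le2\beta_T\sqrt{2K\bar\gamma_{N_T}H_T}.
\]
On the same event, $R_T\le2\beta_T\bigl(\sqrt{2\GS N_T}+2\GS\max_{t\in[T]}M_t\bigr)$.
\end{theorem}

The first bound is that of \citet{xu}. The second comes from the middle term of Lemma~\ref{lem:batch}, and has the form obtained by \citet{takemura} for linear semi-bandits. When $M_t=t$, it replaces the factor $T^{3/2}/\sqrt{\log T}$ by $T$, at the price of a term linear in $\GS$.

Now let $\mathcal X$ be a smooth, compact, connected Riemannian manifold of dimension $d\ge1$ without boundary. Let $\varphi_j$ be a real orthonormal basis of Laplace--Beltrami eigenfunctions, with eigenvalues $\lambda_j\ge0$. For $\nu,\ell>0$, the intrinsic Mat\'ern kernel is
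\[
k(x,x')=\sum_{j\ge0}\alpha_j\varphi_j(x)\varphi_j(x'),\qquad
\alpha_j=\kappa^{-1}(a+\lambda_j)^{-\nu-d/2},\qquad a=2\nu/\ell^2,
\]
where $\kappa$ makes $\sup_xk(x,x)=1$. Put $p=d/(2\nu+d)$.

\begin{theorem}\label{thm:matern}
For this kernel, $\gamma_n\le C_\gamma n^p$, where $C_\gamma$ depends only on the Riemannian manifold, $\nu$ and $\ell$. With probability at least $1-\delta$, the manifold-based method satisfies
\[
R_T\le2\beta_T\sqrt{2C_\gamma K^{1-p}N_T^{\,p}H_T}.
\]
\end{theorem}

The choice $\bar\gamma_n=C_\gamma n^p\log^{1-p}(e+n)$ gives the original theorem without its factor $\log^{1-p}(e+N_T)$ under the root. The choice $\bar\gamma_n=C_\gamma n^p$ removes that factor from $\beta_T$ too. The proof needs no dyadic tail estimate and no optimized cutoff. It starts from a diagonal bound on the determinant, of a kind found in \citet{seeger} and \citet{valko}. We claim no priority for the rate itself: \citet{janz} obtain sharp Mat\'ern information-gain rates through the effective dimension.

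\subsubsection{Parallel Exploration}

\begin{theorem}\label{thm:parallel}
Under parallel exploration, with probability at least $1-\delta$,
\[
R_T\le2\beta_T\sqrt{2\GS H_T^{\rm het}}+(2\beta_T+1)\sum_{t=1}^Te_t,
\]
where
\[
H_T^{\rm het}=\sum_{t=1}^T\frac{(M_t-e_t)^4}{M_t^2\log(1+M_t-e_t)}.
\]
If every exploratory pull, of arm $i$ by agent $m$ in round $t$, satisfies $\frac12\log(1+\|\phi_m\|^2_{A_{i,t-1}^{-1}})\ge\eta>0$, then also $\sum_te_t\le\GS/\eta$.
\end{theorem}

\section{Conclusions}

Once the confidence intervals hold, each main regret bound follows from one deterministic fact. An agent meets each sample count at most once per arm, and a batch of features dominates its normalized sum. Both facts hold along every population path, so arrivals and departures need no analysis of their own.

\section*{AI Use Statement}

This paper was written by an AI system. Its proofs have not been refereed or formally verified.

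\appendix
\section{Appendix}\label{app}

\subsection{Proof of Theorem~\ref{thm:agent}}

\begin{proof}
When an agent appears, draw an i.i.d.\ reward sequence for each of its arms, and reveal one term per pull. This leaves the law of the process unchanged. By the inequality of \citet{hoeffding}, the mean of the first $n$ terms for $(m,i)$ misses $\mu_m^i$ by more than $c_m(n)$ with probability at most
\[
2e^{-2nc_m(n)^2}=\frac{\delta}{Km(m+1)n(n+1)}.
\]
These numbers sum to $\delta$ over $i,m,n$. So with probability at least $1-\delta$, every estimate is within its radius $\rho_m$ of the true mean, and \eqref{eq:opt} gives
\[
R_T\le2\sum_mB_m,\qquad B_m=\sum_{t\in[T]:\,m\in\M_t}\rho_m\bigl(n_{m,h_t}(t)\bigr).
\]

Fix $m$. Let $\chi_m=1$ if $m$ lies in some $\mathcal A_t$, and $\chi_m=0$ otherwise. The sum $B_m$ has $L_m+\chi_m$ terms, so
\begin{equation}\label{eq:first}
B_m\le\chi_m\bar P_m+L_m\bar P_m.
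\end{equation}

Now let $L_m>0$, and list the counts $n_{m,h_t}(t)$ occurring in $B_m$. The first is $0$, and none exceeds $L_m$. \emph{Each value occurs at most $K$ times}, because pulling an arm raises its count. Sort the positive counts as $n_1\le\dots\le n_q$, where $q\le L_m$. The first $r$ of them lie in $\{1,\dots,n_r\}$, so $r\le Kn_r$. Since there are at most $K$ zeros and $\Lambda_m(n_r)\le\Lambda_m(L_m)$,
\begin{equation}\label{eq:second}
B_m\le K\bar P_m+\sum_{r=1}^{L_m}\sqrt{\frac{K\Lambda_m(L_m)}{2r}}
\le K\bar P_m+\sqrt{2K\Lambda_m(L_m)L_m}.
\end{equation}
By \eqref{eq:first} and \eqref{eq:second}, $B_m-\chi_m\bar P_m$ is at most the minimum in the theorem if $L_m>0$, and at most $0$ otherwise. Summing over $m$ finishes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:stable}}

\begin{proof}
On the event above, \eqref{eq:opt} gives $V_t(i^\dagger)-V_t(h_t)\le M_t\Delta/2$ for $t\ge\tau$, which forces $h_t=i^\dagger$. Each earlier round costs at most $M_t$.
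\end{proof}

\subsection{Proof of Lemma~\ref{lem:batch}}

\begin{proof}
Put $\psi=\sum_lv_l$, so that $s\le\|\psi\|\le n$. By Cauchy--Schwarz, $\langle\theta,\psi\rangle^2\le n\sum_l\langle\theta,v_l\rangle^2$ for all $\theta$. That is, $\sum_lv_l\otimes v_l\succeq\psi\otimes\psi/n$. The determinant is monotone on positive definite matrices, and
\begin{equation}\label{eq:det}
\det(A+v\otimes v)=\bigl(1+\|v\|_{A^{-1}}^2\bigr)\det A.
\end{equation}
Taking $v=\psi/\sqrt n$ gives
\[
e^g\ge1+\frac{s^2}{n}\ge(1+n)^{s^2/n^2}.
\]
The last step is Bernoulli's inequality $(1+n)^x\le1+nx$ for $x\in[0,1]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conf}}

\begin{proof}
Fix $i$ and write $f=f_i$. Order all pulls by round, and within a round by agent. Let $(v_n,y_n)$ be the feature and reward of the $n$-th pull if it is a pull of arm $i$. Otherwise, and after the last pull, let $(v_n,y_n)=(0,0)$. Given everything that precedes the $n$-th reward, $v_n$ is fixed and $\varepsilon_n=y_n-\langle f,v_n\rangle$ is $R$-sub-Gaussian. Put
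\[
A_n=I+\sum_{l\le n}v_l\otimes v_l,\qquad
Q_n(\theta)=\|\theta\|^2+\sum_{l\le n}(y_l-\langle\theta,v_l\rangle)^2.
\]
If $\widehat f_n$ minimizes $Q_n$, then $Q_n(\theta)=\min Q_n+\|\theta-\widehat f_n\|_{A_n}^2$. The quantity to bound is therefore $Z_n=Q_n(f)-\min Q_n$, and $Z_0=\|f\|^2\le S^2$.

Write $w=\|v_n\|_{A_{n-1}^{-1}}^2$ and $b=\langle\widehat f_{n-1}-f,v_n\rangle$. Both are fixed before the $n$-th reward. Substituting $\theta=\widehat f_{n-1}+u$ gives
\[
\min Q_n-\min Q_{n-1}
=\min_u\bigl\{\|u\|_{A_{n-1}}^2+(\varepsilon_n-b-\langle u,v_n\rangle)^2\bigr\}
=\frac{(\varepsilon_n-b)^2}{1+w},
\]
since the gradient vanishes at $u=\frac{\varepsilon_n-b}{1+w}A_{n-1}^{-1}v_n$. Hence
\[
Z_n-Z_{n-1}=\varepsilon_n^2-\frac{(\varepsilon_n-b)^2}{1+w}.
\]
If $R=0$, this already gives $Z_n\le S^2$. Otherwise put $E_n=e^{Z_n/(2R^2)}/\sqrt{\det A_n}$, and let $\mathbb E_\xi$ denote integration over $\xi\sim\mathcal N(b,R^2w)$. By \eqref{eq:det} and the formula for the convolution of two Gaussians,
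\[
\frac{E_n}{E_{n-1}}
=\frac{e^{\varepsilon_n^2/(2R^2)}}{\sqrt{1+w}}\exp\Bigl(-\frac{(\varepsilon_n-b)^2}{2R^2(1+w)}\Bigr)
=\mathbb E_\xi\exp\Bigl(\frac{\varepsilon_n^2-(\varepsilon_n-\xi)^2}{2R^2}\Bigr).
\]
For fixed $\xi$, the last integrand is $\exp(\xi\varepsilon_n/R^2-\xi^2/(2R^2))$, whose conditional mean is at most $1$. By Tonelli's theorem, $E_n$ is a nonnegative supermartingale.

The inequality of \citet{ville} states that such a process ever reaches $cE_0$ with probability at most $1/c$. Take $c=K/\delta$. Outside an event of probability at most $\delta/K$, we get
\[
Z_n\le S^2+R^2\log\det A_n+2R^2\log(K/\delta)\qquad\text{for all }n.
\]
A union bound over the arms proves the first claim. Its right side is at most $\beta_{i,t}^2$, because $\Gamma_{i,t}\le\bar\gamma_{N_i(t)}$. The second claim follows from $|\langle u,\Psi_t\rangle|\le\|u\|_A\|\Psi_t\|_{A^{-1}}$, with $u=\widehat f_{i,t-1}-f_i$ and $A=A_{i,t-1}$.
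\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}

\begin{proof}
Work on the event of Lemma~\ref{lem:conf}. Put $s_t=\|\Psi_t\|_{A_{h_t,t-1}^{-1}}$ and $g_t=2(\Gamma_{h_t,t}-\Gamma_{h_t,t-1})$, so that $\sum_tg_t=2\GS$. By \eqref{eq:opt}, Lemma~\ref{lem:batch} and Cauchy--Schwarz,
\[
R_T\le2\beta_T\sum_ts_t
\le2\beta_T\sum_t\sqrt{\frac{g_tM_t^2}{\log(1+M_t)}}
\le2\beta_T\sqrt{2\GS H_T}.
\]
This is the original bound.

For the additional bound, Lemma~\ref{lem:batch} and $\log(1+x)\ge x/(1+x)$ give $s_t^2\le g_t(M_t+s_t^2)\le g_tM_t(1+s_t)$. Hence $s_t\le\sqrt{g_tM_t}+g_tM_t$. Sum over $t$ and apply Cauchy--Schwarz to the first term.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:matern}}

\begin{proof}
The local Weyl bound \citep{hormander} states that $\sum_{\lambda_j\le z}\varphi_j(x)^2\le C_0(1+z)^{d/2}$ for all $x\in\mathcal X$ and $z\ge0$, with $C_0$ depending only on the Riemannian manifold. For $u>0$, the condition $\alpha_j>u$ means $a+\lambda_j<z$, where $z=(\kappa u)^{-2p/d}$. If some $j$ satisfies it, then $z>a$, so $1+z\le(1+1/a)z$. Thus, for a constant $C$,
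\begin{equation}\label{eq:weyl}
\sum_{j:\alpha_j>u}\varphi_j(x)^2\le Cu^{-p}\qquad(x\in\mathcal X,\ u>0).
\end{equation}

Fix points $x_1,\dots,x_n$ and put $b_j=\frac1n\sum_l\varphi_j(x_l)^2$. Their Gram matrix is $G=FF^\top$, where $F_{lj}=\sqrt{\alpha_j}\,\varphi_j(x_l)$. Hadamard's inequality bounds the determinant of a positive definite matrix by the product of its diagonal entries. Apply it to $I+F^\top F$, first with finitely many columns of $F$ and then in the limit. With Bernoulli's inequality, this gives
\[
\det(I+G)\le\prod_j(1+n\alpha_jb_j)\le\prod_j(1+n\alpha_j)^{1+b_j}.
\]
Add the integral of \eqref{eq:weyl} over $\mathcal X$ to its average over the $x_l$. The result is $\sum_{j:\alpha_j>u}(1+b_j)\le C'u^{-p}$, where $C'=C(\operatorname{vol}\mathcal X+1)$. Since $\log(1+n\alpha_j)=\int_0^{\alpha_j}\frac{n\,du}{1+nu}$,
\[
\log\det(I+G)\le\int_0^\infty\sum_{j:\alpha_j>u}(1+b_j)\,\frac{n\,du}{1+nu}
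\le C'n^p\int_0^\infty\frac{v^{-p}\,dv}{1+v}.
\]
The last integral is finite because $0<p<1$. Therefore $\gamma_n\le C_\gamma n^p$. By concavity, $\GS\le C_\gamma\sum_iN_i(T)^p\le C_\gamma K^{1-p}N_T^{\,p}$, and Theorem~\ref{thm:kernel} gives the regret bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:parallel}}

\begin{proof}
Work on the event of Lemma~\ref{lem:conf}. Let $\psi_t$ be the sum of the features of the $n_t=M_t-e_t$ agents that pull $h_t$. Put $s_t=\|\psi_t\|_{A_{h_t,t-1}^{-1}}$ and $g_t=2(\Gamma_{h_t,t}-\Gamma_{h_t,t-1})$. Each $\Gamma_{i,t}$ is nondecreasing in $t$, so $\sum_tg_t\le2\GS$.

The triangle inequality gives $W_t(h_t)\le\beta_T(s_t+e_t)$, and each exploratory pull costs at most $1$. By \eqref{eq:opt} and Lemma~\ref{lem:batch}, round $t$ therefore costs at most
\[
\frac{n_t}{M_t}\,2\beta_T(s_t+e_t)+e_t
\le2\beta_T\sqrt{\frac{g_tn_t^4}{M_t^2\log(1+n_t)}}+(2\beta_T+1)e_t.
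\]
Summing over $t$ and applying Cauchy--Schwarz proves the regret bound.

Finally, an exploratory pull is the only pull of its arm in that round. Under the threshold condition, \eqref{eq:det} shows that it raises that arm's $\Gamma_{i,t}$ by at least $\eta$. Hence $\eta\sum_te_t\le\GS$.
\end{proof}

\end{document}
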